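\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Gaussian weights and the optimal order of the mixed approximation of $L^2$-weighted null controls for the 1D heat equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the space-time mixed method of M\"unch and Souza can approximate the null control of minimal weighted $L^2$-norm. The setting is that of their experiments: the one-dimensional heat equation, an interior control interval, the weight $(T-t)^{3/2}e^{K/(T-t)}$ with $K>0$, and $C^1$ elements on uniform meshes, here of any degree $k\ge3$. Outside the control region, the weights can be multiplied by a factor of size $e^{g(x)/(T-t)}$ without changing the control. We show that a Gaussian factor gives algebraic convergence. Let $\ell$ be the length of the longer uncontrolled interval and $\sigma=\pi/\big(4\arctan(\ell/\sqrt{\ell^2+4K})\big)$. For $H^1_0$ data and a suitable multiplier space, the method reaches every order $\gamma\le1$ below $k\sigma/(2k+1)$. For large $k$, a penalized variant reaches any prescribed order below $\sigma/2$.

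For all data outside a closed hyperplane, we prove converse statements. The order $k\sigma/(2k+1)$ cannot be exceeded in the norm of the formulation, nor $\sigma/2$ for the control. Moreover, for any other smooth $g\ge0$ on the longer uncontrolled interval, either the multiplier is not square integrable or the convergence in the norm of the formulation is at best logarithmic. The original choice $g=0$ falls in the second case.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 35K05, 65M15, 65M60, 93B05, 93B40

\tableofcontents

\section{Introduction. The null controllability problem and its weights}

Let $\Omega=(0,1)$, $T>0$ and $\omega=(\ell,\ell')$ with $0<\ell<\ell'<1$. Up to a reflection, $\ell\ge1-\ell'$, so that $(0,\ell)$ is the longer uncontrolled interval. Set $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. We consider
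\begin{equation}\label{heat}
Ly:=y_t-y_{xx}=v1_\omega\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y|_{t=0}=y_0,
\end{equation}
and write $L^\star=-\partial_t-\partial_x^2$ and $\tau=T-t$. Every $y_0\in L^2(\Omega)$ admits null controls, that is, controls for which $y|_{t=T}=0$ (see \cite{FI,LR}). Given $K>0$, the \emph{optimal control} is the null control that minimizes
\begin{equation}\label{cost}
\|\rho_0v\|_{L^2(q_T)},\qquad\text{where }\ \rho_0=\tau^{3/2}e^{K/\tau}\ \text{ in }q_T.
\end{equation}
It has the form $v=\rho_0^{-2}\ph$ with $L^\star\ph=0$. A constant diffusion coefficient $c$ is reduced to $1$ by rescaling time, which replaces $K$ by $cK$.

Minimal-norm null controls are hard to compute, because $\ph$ is very singular at $t=T$ (see \cite{CGL,MZ}). For boundary controls and single-mode data, its final value belongs to no Sobolev space of negative order \cite{MiZ}. Discrete Carleman estimates yield bounded controls with small terminal states \cite{Bo,LW}, and penalization converges at known rates under spectral source conditions \cite{Kw}. Space-time finite elements converge strongly when the cost also involves the state \cite{FM}, and error estimates are available for the wave equation \cite{BFMO}.

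M\"unch and Souza \cite{MS} approach \eqref{cost} by a mixed formulation. Given weights $\rho_0,\rho$ on $Q_T$, put
\[
\cP w=\rho^{-1}L^\star(\rho_0w),\qquad \|w\|_\Psi^2=\|w\|_q^2+\|\cP w\|^2 .
\]
Here and below, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(Q_T)$, and the index $q$ to $L^2(q_T)$. Let $\Psi$ be the completion of the functions $\rho_0^{-1}\phi$ with $\phi\in C^2(\overline{Q_T})$ and $\phi=0$ on $\Sigma_T$. For $r>0$, one seeks $(\psi,\lambda)\in\Psi\times L^2(Q_T)$ such that
\begin{equation}\label{mixed}
\left\{\begin{aligned}
(\psi,w)_q+(r\cP\psi,\cP w)-(\lambda,\cP w)&=-\big(y_0,(\rho_0w)|_{t=0}\big)_{L^2(\Omega)}&&\forall w\in\Psi,\\
(\cP\psi,\mu)&=0&&\forall\mu\in L^2(Q_T).
\end{aligned}\right.
\end{equation}
The intended solution is $\psi=\rho_0^{-1}\ph$, $\lambda=\rho y$. In their experiments, they take $\rho=e^{K/\tau}$ and $\rho_0=\tau^{3/2}\rho$ on all of $Q_T$, use bicubic $C^1$ elements, and fit the control error by $h^{0.429}$. They leave the proof of convergence open. We have found no rate, upper or lower, for this scheme in the literature.

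Our starting point is that the values of the weights outside $q_T$ do not affect the optimal control. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. A \emph{profile} is a continuous function $g\ge0$ on $[0,1]$ which vanishes on $\omega$ and is smooth on $[0,\ell]$ and on $[\ell',1]$. It defines the weights
\begin{equation}\label{weights}
\rho=\rho_g:=\exp\Big(\frac{K+g\,\chi(g/\tau)}{\tau}\Big)\asymp e^{(K+g)/\tau},\qquad\rho_0=\tau^{3/2}\rho .
\end{equation}
The weights of \cite{MS} correspond to $g=0$. We introduce the \emph{Gaussian profile}
\[
g_*(x)=\tfrac14(\ell^2-x^2)_++\tfrac14\big((1-\ell')^2-(1-x)^2\big)_+
\]
and the numbers
\[
a=\sqrt{\ell^2+4K},\qquad\theta=\arctan\frac\ell a\in\Big(0,\frac\pi4\Big),\qquad\sigma=\frac\pi{4\theta}>1,\qquad\gamma_k=\frac{k\sigma}{2k+1}.
\]
For $C^1$ elements of degree $k\ge3$ on uniform meshes, we prove the following.
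\begin{itemize}
\item With $g=g_*$, data in $H_0^1(\Omega)$ and bilinear multipliers on a coarser mesh, cut off near $t=T$, the error is $O(h^\gamma)$ for every $\gamma<\gamma_k$ with $\gamma\le1$. A penalized variant allows $L^2$ data and $\gamma\le(k-1)/2$ (Theorem \ref{th:upper}).
\item For $y_0$ outside a closed hyperplane, the error in $\Psi$ is at least $ch^{\gamma_k}$, and no order above $\sigma/2$ is possible for the control (Theorem \ref{th:lower}).
\item For the same data, a profile that differs from $g_*$ on $(0,\ell)$ either gives $\rho y\notin L^2(Q_T)$, or gives an error in $\Psi$ of at least $c|\log h|^{-\sigma-\eps}$ (Theorem \ref{th:rigid}). The latter happens for $g=0$.
\end{itemize}
Infinitely many of the data $\sin(j\pi x)$ lie outside the hyperplane. For the parameters of \cite{MS}, one has $\ell=1/2$ and $K=0.075$ after rescaling, so that $\sigma\approx1.32$ and $\gamma_3\approx0.57$.

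Several of our tools come from earlier work. The Gaussian Carleman weight and its degenerate commutator are due to Dard\'e and Ervedoza \cite{DE}. The heat kernel with a complex center appears in \cite{EZ}. Gaussian weights are combined with complex analysis in \cite{DE2,Gl} to study the cost of fast controls. The Fourier splitting near a characteristic set is in the spirit of \cite{HT}, and the coarser multiplier mesh goes back to \cite{Ba}. The exponent $\sigma$ and the hyperplane are analogues of corner exponents and dual singular functions in elliptic theory \cite{Ko}.

Section \ref{s2} establishes weighted estimates and the well-posedness of \eqref{mixed} for $g=g_*$. Section \ref{s3} identifies $\sigma$ as the decay exponent of $\rho_0v$ near the final time. Section \ref{s4} contains the error estimates and the lower bounds, and Section \ref{s5} lists what remains open.

\section{Control of minimal weighted $L^2$-norm: Gaussian weights}\label{s2}

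\subsection{Notation}

From now on, functions are written in the variables $(x,\tau)$, and the letter $t$ is free. Thus $L=-\partial_\tau-\partial_x^2$ and $L^\star=\partial_\tau-\partial_x^2$, the datum is $y(\cdot,T)=y_0$, and the target is $y(\cdot,0)=0$. Functions vanishing on $\Sigma_T$ are extended as odd $2$-periodic functions of $x$, and weights as even ones. The pairings are bilinear. \emph{Until Section \ref{s43}, we take $g=g_*$.}

We use two standard estimates. The first is observability with a source term \cite{FI}: if $\phi=0$ on $\Sigma_T$ and $0<\tau_1<\tau_2\le T$, then
\begin{equation}\label{obs}
\sup_{\tau_2\le\tau\le T}\|\phi(\cdot,\tau)\|_{L^2(\Omega)}\le C\|\phi1_{\tau>\tau_1}\|_q+C\|L^\star\phi\,1_{\tau>\tau_1}\| .
\end{equation}
The second is interior regularity in a rectangle of width $\asymp\tau$ and height $\asymp\tau^2$:
\begin{equation}\label{loc}
\|\tau u_x\|_{L^2}+\|\tau^2u_{xx}\|_{L^2}+\|\tau^2u_\tau\|_{L^2}\le C\|u\|_{L^2}+C\|\tau^2L^\star u\|_{L^2}.
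\end{equation}
The right-hand side is taken over a rectangle slightly enlarged in $x$ and toward smaller $\tau$. The same holds for $L$, with an enlargement toward larger $\tau$. We have $|\partial_x^j\partial_\tau^{j'}\log\rho|\le C\tau^{-j-2j'}$ for $j+j'\ge1$, so all our weights vary by bounded factors in such rectangles and can be inserted in \eqref{loc}.

Let $\cE$ be the closure in $L^2(q_T)$ of the span of the functions $\rho_0^{-1}e^{-j^2\pi^2\tau}\sin(j\pi x)$, and let $\Pi$ be the orthogonal projection onto $\cE$. By \eqref{obs}, each element of $\cE$ is the restriction of $\rho_0^{-1}\phi$ for a unique solution of $L^\star\phi=0$ which is smooth for $\tau>0$ and zero on $\Sigma_T$. We regard it as defined on $Q_T$, so that $\cE\subset\Psi$. A function $v$ with $\rho_0v\in L^2(q_T)$ is a null control if and only if
\begin{equation}\label{moment}
(v,\phi)_q=-(y_0,\phi(\cdot,T))_{L^2(\Omega)}\qquad\text{whenever }\rho_0^{-1}\phi\in\cE .
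\end{equation}
Hence the optimal control satisfies
\begin{equation}\label{proj}
\rho_0v=\Pi(\rho_0v^0),
\end{equation}
where $v^0$ is a null control which vanishes for $\tau<T/2$ and has norm at most $C\|y_0\|_{L^2}$.

Finally, we set
\[
\Theta=e^{(a^2-x^2)/4\tau},\qquad\cS=\{\ell<|x|<\ell+\tau\},\qquad\chi_\cS=1-\chi\big(3(|x|-\ell)/\tau\big).
\]
Then $\Theta\asymp\rho$ for $|x|<\ell+\tau$ and small $\tau$. We also fix a smooth function $\chi_\omega(x)$, equal to $1$ near $[0,\ell]$ and to $0$ near $[\ell',1]$.

\subsection{Carleman estimates}

In this subsection, $m=e^{\mu(\tau)}$ is a weight such that $\tau|\mu'|+\tau^2|\mu''|\le B$. The constants $C$ and $\tau_0<\min(T,\ell'-\ell,2K/3)$ depend on $m$ only through $B$. The functions $u$ belong to the parabolic space $H^{2,1}$ and vanish for $\tau$ outside a compact subset of $(0,\tau_0)$. Norms are taken over the domain of $u$.

\begin{lemma}\label{l:carl}
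\begin{enumerate}
\item[(i)] If $u$ is defined for $x\in\mathbb R$ and supported in $|x|\le16$, then
\[
\|m\tau^{-1}\Theta u\|\le C\|m\Theta Lu\|,\qquad\|m\tau^{-1}\Theta^{-1}u\|\le C\|m\Theta^{-1}L^\star u\|.
\]
\item[(ii)] If $u$ is defined on $Q_T$ and vanishes on $\Sigma_T$, then
\[
\|m\tau^{-3/2}\rho u\|_q+\|m\tau^{-2}\rho(|u|+\tau|u_x|)1_\cS\|\le C\|m\rho Lu\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By density we may assume that $u$ is smooth. Take $g=(\ell^2-x^2)/4$ in case (i) and $g=g_*$ in case (ii). For a constant $M$, put
\[
\nu=\tau^{-1}-M,\qquad\Phi=\mu+K/\tau+\nu g,\qquad U=e^\Phi u,\qquad V=\Phi_\tau-\Phi_x^2 .
\]
On each interval where $g$ is smooth, $e^\Phi Lu=SU+AU$ with $S=-\partial_x^2+V$ and $A=-\partial_\tau+2\Phi_x\partial_x+\Phi_{xx}$. Since $\Phi_{xxx}=0$ there, integration by parts gives
\begin{align*}
2\iint SU\,AU={}&\iint4\Phi_{xx}U_x^2+(V_\tau-2\Phi_xV_x)U^2\\
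&+2\int\big[U_xU_\tau-\Phi_xU_x^2-\Phi_{xx}UU_x+V\Phi_xU^2\big]\,d\tau,
\end{align*}
where the bracket is evaluated between the endpoints of the interval.

Where $g=(\ell^2-x^2)/4$, we have $\Phi_x=-\nu x/2$ and
\[
V=-\frac{a^2}{4\tau^2}+\mu'+\frac{Mx^2}{2\tau}-\frac{M^2x^2}4 .
\]
We substitute $\int U_x^2=\int(USU-VU^2)+[UU_x]$. The double integral becomes $\iint(-2\nu USU+DU^2)$, with
\[
D=V_\tau-2\Phi_xV_x+2\nu V=\frac{M(a^2+3x^2)}{2\tau^2}+\mu''+\frac{2\mu'}\tau+O_M(|\tau|^{-1}).
\]
Choose $M$ large and then $\tau_0$ small. This double integral is then at least $\|U/\tau\|^2-\frac12\|SU\|^2$, which proves the first inequality of (i). The sign of $\tau$ has not been used, and the change $\tau\to-\tau$ gives the second.

In case (ii), the same computation applies on $(0,\ell)$ and, symmetrically, on $(\ell',1)$. On $\omega$, the integrand is $V_\tau U^2\ge K\tau^{-3}U^2$. The boundary terms vanish at $x=0,1$. At $x=\ell$ we have $U_x(\ell^-)-U_x(\ell^+)=-\nu\ell U/2$, and they add up to
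\[
\int\big(-\nu\ell UU_\tau+\nu\ell(U_x^2-VU^2)-\nu UU_x\big)(\ell^-,\tau)\,d\tau\ \ge\ c\int\big(\tau^{-1}U_x^2+\tau^{-3}U^2\big)(\ell^-,\tau)\,d\tau .
\]
Here the first term has been integrated by parts. The point $\ell'$ is treated alike. Thus $\|e^\Phi Lu\|^2$ controls $\|SU\|^2$, $\|\tau^{-3/2}U\|_q^2$ and the last integral. On $(\ell,\ell+\tau)$, we apply Gronwall's lemma in $x$ to $U_{xx}=VU-SU$, where $|V|\le C\tau^{-2}$:
\[
\tau^{-4}\int_\ell^{\ell+\tau}(U^2+\tau^2U_x^2)\,dx\le C\big(\tau^{-1}U_x^2+\tau^{-3}U^2\big)(\ell^-,\tau)+C\int_\omega(SU)^2dx .
\]
Since $e^\Phi\asymp m\rho$, (ii) follows.
\end{proof}

A source located in the thin layer $\cS$ gains a factor $\tau^{1/2}$. The sharp orders depend on this gain.

\begin{lemma}\label{l:layer}
Let $u$ be supported in $|x|\le1$, and let $Lu=f_1+f_2$ with $f_1=0$ outside $\cS$. After reducing $\tau_0$,
\[
\|m\Theta u\|\le C\|m\tau^{3/2}\Theta f_1\|+C\|m\tau\Theta f_2\|.
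\]
The same holds with $L^\star,\Theta^{-1}$ in place of $L,\Theta$.
\end{lemma}

\begin{proof}
We use the Appell transform, with the upper signs for $L$ and the lower ones for $L^\star$:
\begin{equation}\label{appell}
X=x/\tau,\qquad\zeta=1/\tau,\qquad Z=\tau^{1/2}\Theta^{\pm1}u,\qquad F_j=\tau^{5/2}\Theta^{\pm1}f_j .
\end{equation}
The equation becomes $P_\pm Z=F_1+F_2$, where $P_\pm=\pm\partial_\zeta-\partial_X^2-a^2/4$. As $dx\,d\tau=\tau^3dX\,d\zeta$, the three norms in the statement equal
\begin{equation}\label{three}
\|m\tau Z\|,\qquad\|m\tau\zeta^{1/2}F_1\|,\qquad\|m\tau\zeta F_2\|\qquad\text{in }L^2(dX\,d\zeta).
\end{equation}
Each line $X=\text{const}$ meets $\cS$ in a set of length at most $1/\ell$. By the Cauchy--Schwarz inequality in $\zeta$ and Plancherel's theorem in $X$, every $F$ supported in $\cS$ therefore satisfies
\begin{equation}\label{restr}
\sup_{\eta_2}\int|\widehat F(\eta_1,\eta_2)|^2d\eta_1\le C\|F\|^2 .
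\end{equation}

For dyadic $R$, let $F^R=F_11_{R\le\zeta<2R}$, and let $G^R$ be its mollification in $\zeta$ at scale $R/2$. Define $Z^R$ by $\widehat{Z^R}=(\widehat{F^R}-\widehat{G^R})/P_\pm(\eta)$, where $P_\pm(\eta)=\pm i\eta_2+\eta_1^2-a^2/4$. We have
\[
|\widehat{F^R}-\widehat{G^R}|\le C\min(1,R|\eta_2|)|\widehat{F^R}|,\qquad(1+\eta_1^2)|P_\pm(\eta)|^{-2}\le C(1+\eta_2^{-2}).
\]
Hence \eqref{restr} gives
\[
\|G^R\|\le CR^{-1/2}\|F^R\|,\qquad\|Z^R\|+\|\partial_XZ^R\|\le CR^{1/2}\|F^R\|.
\]
Let $\chi^R$ be a cutoff at scale $R$, equal to $1$ on the supports of $F^R$ and $G^R$, and supported in $\{|X|<4R,\ R/4<\zeta<4R\}$. Then
\[
P_\pm\Big(Z-\sum_R\chi^RZ^R\Big)=F_2+\sum_R\big(G^R-[P_\pm,\chi^R]Z^R\big).
\]
The terms of the last sum have norm at most $CR^{-1/2}\|F^R\|$, and their supports have bounded overlap. Lemma \ref{l:carl}(i) now bounds $Z-\sum\chi^RZ^R$ as required, and $\sum\chi^RZ^R$ is bounded by the previous estimate of $Z^R$.
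\end{proof}

\subsection{Well-posedness of the mixed formulation}

For $0\le\beta\le\sigma$ and $s>0$, put $\varpi_s=(1+\tau/s)^{-\beta}$.

\begin{proposition}\label{p:est}
With constants independent of $s$,
\begin{align}
\|\varpi_s\tau^{1/2}w\|&\le C\|\varpi_sw\|_q+C\|\varpi_s\cP w\|&&\text{for every }w\in\Psi,\label{A}\\
\|\varpi_s\rho y\|&\le C\|\varpi_s\rho_0v\|_q+C\varpi_s(T)\|y_0\|_{L^2}&&\text{for every null control $v$ with state $y$}.\label{Y}
\end{align}
\end{proposition}

\begin{proof}
Away from $\tau=0$, we have $\varpi_s\asymp\varpi_s(T)$ uniformly in $s$. The region $\tau>\tau_0/4$ is thus handled by \eqref{obs} for \eqref{A}, and by the energy estimate for \eqref{Y}. So we may multiply the functions by $1-\chi(4\tau/\tau_0)$: the source this creates is already controlled, and we count it in $f_2$. We treat $(0,\ell)$ and $\omega$, the interval $(\ell',1)$ being symmetric.

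For \eqref{A}, the bound on $\omega$ is trivial, and by density we may take $\phi=\rho_0w$ in $C^2(\overline{Q_T})$. Since $\rho^{-1}$ is exponentially small at $\tau=0$, Lemma \ref{l:layer} applies to $\chi_\cS\phi$ by truncation. We take $m=\varpi_s/\tau$, $f_1=[L^\star,\chi_\cS]\phi$ and $f_2=\chi_\cS L^\star\phi$. The commutator is supported in the middle third of $\cS$, so \eqref{loc} gives
\begin{equation}\label{comm}
\|\varpi_s\tau^{1/2}\Theta^{-1}f_1\|\le C\|\varpi_sw\|_q+C\|\varpi_s\cP w\|.
\end{equation}
This proves \eqref{A}.

For \eqref{Y}, extend the truncated state by zero to $\tau<0$, and let $u$ be its translate by a small $\eps>0$ toward larger $\tau$. Since $\varpi_s\rho_0$ decreases with $\tau$ on $\omega\times(0,\tau_0)$, the norm $\|\varpi_s\rho_0Lu\|$ is bounded by the right-hand side of \eqref{Y}. Lemma \ref{l:carl}(ii) with $m=\varpi_s\tau^{3/2}$ then bounds $\|\varpi_s\rho u\|_q$ and $\|\varpi_s\rho_0[L,\chi_\cS]u\|$. Next apply Lemma \ref{l:layer} to $\chi_\cS u$, with $m=\varpi_s$. Both the commutator and the truncated control are supported in $\cS$, so we obtain the bound on $(0,\ell)$. We conclude by Fatou's lemma as $\eps\to0$.
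\end{proof}

By \eqref{A}, $\Psi$ is a space of functions. Moreover,
\begin{equation}\label{cut}
\cP\big(\chi(\tau/\delta)w\big)=\chi(\tau/\delta)\cP w+O\big(\tau^{1/2}|w|1_{\delta<\tau<2\delta}\big).
\end{equation}
Letting $\delta\to0$, we see that $\Psi$ contains every $w$ which is $H^{2,1}$ away from $\tau=0$, vanishes on $\Sigma_T$ and satisfies $\|w\|_\Psi+\|\tau^{1/2}w\|<\infty$.

\begin{theorem}\label{th:wp}
For $g=g_*$, the operator $\cP:\Psi\to L^2(Q_T)$ has a bounded right inverse and \eqref{mixed} is well-posed. Its solution is $(\psi,\lambda)=(\rho_0^{-1}\ph,\rho y)$, where $v=\rho_0^{-2}\ph$ is the optimal control and $y$ its state.
\end{theorem}

\begin{proof}
Let $f\in L^2(Q_T)$ vanish near $\tau=0$. Solve $L^\star\phi=\rho f$ with zero data on $\Sigma_T$ and at $\tau=0$, and put $w=\rho_0^{-1}\phi-\Pi(\rho_0^{-1}\phi)$. Then $\cP w=f$. By \eqref{moment}, $\rho_0^{-1}w$ is a null control for the datum $0$. If $y^w$ is its state, \eqref{Y} gives
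\[
\|w\|_q^2=(\rho_0^{-1}w,\phi)_q=(\rho y^w,f)\le C\|w\|_q\|f\|.
\]
By density we obtain the right inverse, hence the inf-sup condition. The right-hand side of \eqref{mixed} is continuous by \eqref{obs}, so Brezzi's theorem \cite{BF} applies. Finally $\rho y\in L^2(Q_T)$ by \eqref{Y}, and the stated pair satisfies \eqref{mixed} by Green's formula and density.
\end{proof}

\section{Behavior of the optimal control near the final time}\label{s3}

\subsection{Two relations on the sides of a sector}

We associate with each element of $\cE$ a holomorphic function in the sector $|\arg p|\le\theta$. The null control condition makes it almost real on one side, and the adjoint equation makes it almost imaginary on the other. The first positive power of $p$ compatible with this behavior is $p^\sigma$.

Put
\[
z=a+ix,\qquad z_\ell=a+i\ell,\qquad E=e^{z^2/4\tau},\qquad E_0=e^{-K/\tau}E,\qquad\cT=-\tau\partial_\tau+iz\partial_x .
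\]
Then $\arg z_\ell=\theta$, $|E|=\Theta$, and $\cT$ annihilates holomorphic functions of $z/\tau$. Direct computation gives
\begin{equation}\label{conj}
\begin{aligned}
L(\tau^{-1/2}E^{-1}G)&=\tau^{-3/2}E^{-1}(\cT G-\tau G_{xx}),\\
L^\star(\tau^{-1/2}EG)&=-\tau^{-3/2}E(\cT G+\tau G_{xx}).
\end{aligned}
\end{equation}
On $q_T$, with $\xi=(x-\ell)/\tau$ and $\kappa=-iz_\ell/2=(\ell-ia)/2$, we have
\begin{equation}\label{E0}
E_0=e^{ia\ell/2\tau}\,e^{-\kappa\xi-\tau\xi^2/4}.
\end{equation}

Fix an integer $n\ge\sigma+3$. For $0<s\le s_0:=\min(a/4,T,1)$, put $m_s=\min(\tau/s,(s/\tau)^n)$. Then
\begin{equation}\label{ms}
\|\tau^{-1/2}m_s/\varpi_s\|_{L^2(0,T)}\le C,\qquad\|\tau^{1/2}m_s/\varpi_s\|_{L^2(0,T)}\le Cs .
\end{equation}
We call a function on $q_T$ \emph{negligible} if it is $O(m_se^{-c\xi})$ for some $c>0$. By \eqref{ms}, its pairing with $u\in L^2(q_T)$ is $O(s\|\varpi_su\|_q)$. For real $u$ and $\Re p>0$, define
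\[
W_p=\frac1{z_\ell\,\tau}\Big(\frac p\tau\Big)^ne^{-p/\tau}E_0,\qquad F_u(p)=(u,W_p)_q .
\]
The function $F_u$ is holomorphic, and \eqref{E0} and \eqref{ms} give
\begin{equation}\label{Fb}
|F_u(p)|\le C\|\varpi_{|p|}u\|_q\qquad\text{for }|\arg p|\le\theta .
\end{equation}

\begin{lemma}\label{l:green}
Let $G$ be smooth on $[0,\ell]\times(0,T]$ and real at $x=0$, with $\partial_x^j(\tau\partial_\tau)^{j'}G=O(m_s)$ for $j\le2$, $j'\le1$. For every $w\in\cE$,
\[
\Im\Big(\iint_{0<x<\ell}\rho E^{-1}w\,\cT G\ -\ i\ell z_\ell\iint_{q_T}\tau^{-1}G(\ell,\tau)\overline{E_0}\,w\Big)=O(s\|\varpi_sw\|_q).
\]
\end{lemma}

\begin{proof}
The function $H(\xi)=(2\kappa e^{-\bar\kappa\xi}-\ell e^{-\kappa\xi})/(\kappa-\bar\kappa)$ satisfies
\[
H(0)=1,\qquad H'(0)=\kappa,\qquad\kappa^2H-H''=-i\ell z_\ell e^{-\bar\kappa\xi}.
\]
Set $Y=\tau^{-1/2}E^{-1}G$ for $x\le\ell$, and
\[
Y=\tau^{-1/2}E(\ell,\tau)^{-1}\chi_\omega(x)\big(G(\ell,\tau)H(\xi)+\tau G_x(\ell,\tau)\,\xi e^{-\xi}\big)\qquad\text{for }x>\ell .
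\]
Then $Y$ and $Y_x$ are continuous at $x=\ell$. From $-\partial_\tau E(\ell,\tau)^{-1}=\kappa^2\tau^{-2}E(\ell,\tau)^{-1}$ and \eqref{E0}, we get on $q_T$
\[
\rho_0LY=-i\ell z_\ell\,\tau^{-1}G(\ell,\tau)\overline{E_0}+\text{a negligible function}.
\]
By density and \eqref{A}, we may assume that $\phi=\rho_0w$ is a finite sum of modes. We integrate $\iint\phi LY$ by parts. The boundary term at $x=0$ is real. The one at $\tau=T$ is $O(s^{n-\beta}\|\varpi_sw\|_q)$ by \eqref{obs}, and the others vanish. On $(0,\ell)$ we use \eqref{conj}; the term in $G_{xx}$ is $O(\iint\tau m_s|w|)$, which is $O(s\|\varpi_sw\|_q)$ by \eqref{A} and \eqref{ms}.
\end{proof}

We shall also use the following exact solutions of $L^\star\phi=0$, which are odd and $2$-periodic in $x$:
\[
\phi_s=s^n\,(2\partial_b)^{n-1}\Im\sum_{j\in\mathbb Z}\tau^{-1/2}e^{(b+i(x-2j))^2/4\tau}\,\Big|_{b=a-2s}.
\]
On $\omega$, $|\phi_s|\le C_se^{K'/\tau}$ for some $K'\in(0,K)$. A translation in $\tau$ and dominated convergence then show that $\rho_0^{-1}\phi_s\in\cE$.

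\begin{lemma}\label{l:sides}
The function $\rho_0^{-1}\phi_s-\Im W_{sz_\ell}$ is negligible. For $u\in L^2(q_T)$ and $w\in\cE$,
\begin{equation}\label{sides}
\Im F_u(sz_\ell)=(u,\rho_0^{-1}\phi_s)_q+O(s\|\varpi_su\|_q),\qquad\Re F_w(s\bar z_\ell)=O(s\|\varpi_sw\|_q).
\end{equation}
\end{lemma}

\begin{proof}
The terms $j\ne0$ of $\rho_0^{-1}\phi_s$ sum to $O(s^ne^{-c/\tau})$, since $|x-2j|\ge1>\ell$. This is negligible because $\xi\le1/\tau$. The term $j=0$ is the imaginary part of
\[
W_{sz_\ell}\,\Big(\frac{z-2s}{z_\ell}\Big)^{n-1}\big(1+O(\tau)\big)\,e^{-is\xi+s^2/\tau}.
\]
The factor multiplying $W_{sz_\ell}$ is $1+O\big((\tau+s+s^2/\tau)(1+\xi)e^{as/4\tau}\big)$, while $|W_{sz_\ell}|\le C\tau^{-1}(s/\tau)^ne^{-as/\tau-\ell\xi/2}$. This proves the first assertion and the first relation.

For $|\arg p|\le\theta$ and $|p|=s|z_\ell|$, put
\[
G_p=\Big(\frac{\bar pz}{z_\ell\tau}\Big)^n\exp\Big(-\frac{\bar pz}{z_\ell\tau}\Big).
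\]
On $[0,\ell]$ we have $|\arg(\bar pz/z_\ell)|\le2\theta<\pi/2$, so all the derivatives $\partial_x^j(\tau\partial_\tau)^{j'}G_p$ are $O(m_s)$. Moreover
\begin{equation}\label{Gp}
\cT G_p=0,\qquad z_\ell\iint_{q_T}\tau^{-1}G_p(\ell,\tau)\overline{E_0}\,w=|z_\ell|^2\,\overline{F_w(p)} .
\end{equation}
For $p=s\bar z_\ell$, the function $G_p$ is real at $x=0$, and Lemma \ref{l:green} gives the second relation.
\end{proof}

\subsection{Decay of the optimal control}

\begin{proposition}\label{p:decay}
Let $0<\alpha<\sigma$. Then $\|\tau^{-\alpha}\Pi e\|_q\le C\|\tau^{-\alpha}e\|_q$ for all $e$. Consequently, the solution of \eqref{mixed} satisfies
\begin{equation}\label{decay}
\|\tau^{-\alpha}\psi\|_q+\|\tau^{1/2-\alpha}\psi\|+\|\tau^{-\alpha}\lambda\|\le C\|y_0\|_{L^2}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\beta\in(\alpha,\sigma)$. We claim that for every $\eps>0$ there are $s_1,C_\eps>0$ such that
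\begin{equation}\label{claim}
\|1_{\tau<s}\Pi e\|_q\le\eps\|\varpi_s\Pi e\|_q+C_\eps\|\varpi_se\|_q\qquad\text{for all }s\le s_1,\ e\in L^2(q_T).
\end{equation}
If not, there are $s_j\to0$ and $w_j=\Pi e_j=\rho_0^{-1}\phi^j$ with
\[
\|\varpi_{s_j}w_j\|_q=1,\qquad\|\varpi_{s_j}e_j\|_q\to0,\qquad\|1_{\tau<s_j}w_j\|_q\ge\eps .
\]

\emph{Step 1: the amplitude near $x=\ell$ tends weakly to zero.} Let $b_j(t)=\int_\omega(w_jE_0)(x,s_jt)\,dx$, extended by zero for $t>T/s_j$. By \eqref{E0}, $b_j$ is bounded in $L^2\big((1+t)^{-2\beta}dt/t\big)$. Along a subsequence, $b_j\rightharpoonup b$, and
\[
F_{w_j}(s_jp)\to F(p):=\frac1{z_\ell}\int_0^\infty\Big(\frac pt\Big)^ne^{-p/t}\,b(t)\,\frac{dt}t\qquad(\Re p>0).
\]
By \eqref{Fb}, $|F(p)|\le C(1+|p|)^\beta$ for $|\arg p|\le\theta$. Apply \eqref{sides} with $w=w_j$ and with $u=w_j-e_j$, which is orthogonal to $\cE$. It shows that $F$ is real on $\arg p=\theta$ and imaginary on $\arg p=-\theta$.

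Since $2\sigma\theta=\pi/2$, $F^2$ is a holomorphic function of $p^{2\sigma}$ in the right half-plane. It is real on the imaginary axis and bounded near $0$. By reflection it extends to an entire function, which grows at most like the power $\beta/\sigma<1$ and is therefore constant. The constant is both nonnegative and nonpositive. Hence $F=0$, and $b=0$ by the injectivity of the Laplace transform.

\emph{Step 2: weak convergence on $(-\ell,\ell)$.} Let $u_j(x,t)=(\tau^{-1/2}E^{-1}\phi^j)(x,s_jt)$ for $|x|<\ell$, and $u_j=0$ otherwise. By \eqref{A}, a subsequence converges weakly to some $u$ in $L^2_{\rm loc}(\mathbb R\times(0,\infty))$. Let $G\in C_c^\infty((0,\infty)^2)$. We apply Lemma \ref{l:green} to $G(x,\tau/s_j)$ and to $iG(x,\tau/s_j)$, and use $b=0$. In the limit,
\[
\iint u\,(-tG_t+izG_x)\,\frac{dx\,dt}t=0 .
\]
As $a\neq0$, this is an elliptic equation with analytic coefficients in the quadrant. Since $u=0$ for $x>\ell$, $u$ vanishes for all $x>0$. It vanishes for $x<0$ as well, because $u(-x,t)=-\overline{u(x,t)}$.

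\emph{Step 3: strong convergence.} Let $R=1/s_j$, and let $\chi_1\in C_c^\infty(0,\infty)$ be equal to $1$ on $[1,2]$. Let $Z_j$ be the transform \eqref{appell}, with the lower signs, of $\chi_1(\tau/s_j)\chi_\cS\phi^j$. By \eqref{A}, \eqref{comm} and \eqref{three} with $m=1/\tau$,
\[
\|Z_j\|\le C,\qquad P_-Z_j=F_1+F_2,\qquad\|F_1\|\le CR^{-1/2},\qquad\|F_2\|\le CR^{-1},
\]
with $F_1$ supported in $\cS$. For $A\ge1$, \eqref{restr} gives
\[
\iint_{|P_-(\eta)|>A/R}|\widehat{Z_j}|^2\le\frac CR\int\min\Big(\frac RA,\frac1{|\eta_2|}\Big)^2d\eta_2+\frac C{A^2}\le\frac CA .
\]
The remaining frequencies lie within a distance $CA/R$ of $(\pm a/2,0)$. As $Z_j$ is real, it is enough to consider the first point. The layer has area $O(R)$ in the support of $Z_j$, so
\[
R^{-1}\widehat{Z_j}\Big(\frac a2+\frac{\eta_1}R,\frac{\eta_2}R\Big)=\iint\chi_1(t)\,u_j\,e^{-i(\eta_1x+\eta_2)/t}\,\frac{dx\,dt}{t^2}+O(R^{-1/2}).
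\]
This is uniformly bounded, and tends to zero pointwise by Step 2. By dominated convergence, $\limsup\|Z_j\|^2\le C/A$ for every $A$. Therefore $\tau^{1/2}w_j\to0$ in the norm of $L^2((0,\ell)\times(s_j,2s_j))$.

The same argument applies on $(\ell',1)$, where the corresponding exponent is at least $\sigma$ because $\theta$ increases with $\ell$. On $\omega$, the factor $\tau^{1/2}$ is enough. Hence $\|\tau^{1/2}w_j1_{s_j<\tau<2s_j}\|\to0$.

\emph{Step 4: conclusion.} By \eqref{moment}, $\rho_0^{-1}(w_j-e_j)$ is a null control for the datum $0$. Let $y_j$ be its state. Green's formula, extended by density to test functions in $\rho_0\cE$, gives
\[
\iint_{q_T}\big(1-\chi(\tau/s_j)\big)(w_j-e_j)w_j=-\frac1{s_j}\iint_{Q_T}\chi'(\tau/s_j)\,y_j\phi^j .
\]
The right-hand side is bounded by $C\|\varpi_{s_j}\rho y_j\|\,\|\tau^{1/2}w_j1_{s_j<\tau<2s_j}\|$, which tends to zero by \eqref{Y} and Step 3. Thus $\|1_{\tau<s_j}w_j\|_q\to0$. This contradiction proves \eqref{claim}.

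Now square \eqref{claim}, multiply by $s^{-2\alpha-1}$ and integrate over $(s_2,s_1)$. With $\tau_*=\max(\tau,s_2)$, and because $0<\alpha<\beta$, we obtain
\[
\|\tau_*^{-\alpha}\Pi e\|_q^2\le C\eps^2\|\tau_*^{-\alpha}\Pi e\|_q^2+CC_\eps^2\|\tau^{-\alpha}e\|_q^2+s_1^{-2\alpha}\|e\|_q^2,
\]
where $C$ depends only on $\alpha,\beta$. Choose $\eps$ small and let $s_2\to0$ to get the bound on $\Pi$. By \eqref{proj}, it controls the first term of \eqref{decay}. For the other two, take $\beta=\alpha$ in Proposition \ref{p:est}, divide by $s^\alpha$ and let $s\to0$.
\end{proof}

\subsection{The exponent $\sigma$ is attained}

From now on $\beta=\sigma$, and $\alpha\in(\sigma-1,\sigma)$ in the proofs of the lower bounds. Note that $\varpi_s\le(s/\tau)^\alpha$ and that $s^{1+\alpha}=o(s^\sigma)$.

\begin{proposition}\label{p:Lambda}
There is $\Lambda\in L^2(\Omega)$, depending only on $\omega,T,K$ and having infinitely many nonzero sine coefficients, with the following property. Assume that
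\begin{equation}\label{generic}
(y_0,\Lambda)_{L^2(\Omega)}\ne0 .
\end{equation}
Then, for each $n\ge\sigma+3$ and all small $s$, there is $p_s$ with $|p_s|=s|z_\ell|$, $|\arg p_s|\le\theta$ and $|F_\psi(p_s)|\ge cs^\sigma$.
\end{proposition}

\begin{proof}
For $w\in\cE$ with $\tau^{-\alpha}w\in L^2(q_T)$, put
\[
J_w(s)=s^{-\sigma}\Re\int_{-\theta}^\theta e^{i\pi/4-i\sigma t}F_w(s|z_\ell|e^{it})\,dt .
\]
The Cauchy--Riemann equations, the identity $\sigma\theta=\pi/4$ and \eqref{sides} give
\begin{equation}\label{Jprime}
s^{1+\sigma}J_w'(s)=\Im F_w(sz_\ell)-\Re F_w(s\bar z_\ell)=(w,\rho_0^{-1}\phi_s)_q+R_s(w),
\end{equation}
where $R_s$ is linear and $|R_s(w)|\le Cs^{1+\alpha}\|\tau^{-\alpha}w\|_q$. By the Riesz theorem, there is $e$ with $\tau^\alpha e\in L^2(q_T)$ such that, for all these $w$,
\[
J_w(s_0)-\int_0^{s_0}s^{-1-\sigma}R_s(w)\,ds=(e,w)_q .
\]
Let $\phi^\sharp=\int_0^{s_0}s^{-1-\sigma}\phi_s\,ds$. Since $n>\sigma$, this is a solution of $L^\star\phi=0$ for $\tau>0$. For $w=\psi=\rho_0v$, \eqref{Jprime} and \eqref{moment} yield
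\[
\lim_{s\to0}J_\psi(s)=(e,\psi)_q+(y_0,\phi^\sharp(\cdot,T))_{L^2(\Omega)} .
\]

By Proposition \ref{p:decay} and duality, $\Pi$ is bounded for the norm $\|\tau^\alpha\cdot\|_q$. So $\Pi(e1_{\tau>1/j})$ converges in this norm. By \eqref{obs}, its limit is $\rho_0^{-1}\phi^\flat$ with $L^\star\phi^\flat=0$, and by \eqref{moment}, $(e,\psi)_q=-(y_0,\phi^\flat(\cdot,T))_{L^2(\Omega)}$. Thus
\[
\lim_{s\to0}J_\psi(s)=(y_0,\Lambda)_{L^2(\Omega)},\qquad\Lambda:=(\phi^\sharp-\phi^\flat)(\cdot,T).
\]
This gives $p_s$ under \eqref{generic}. Replacing $n$ by $n+1$ replaces $F_\psi$ by $nF_\psi-pF_\psi'$, and $J_\psi$ by $(n-\sigma)J_\psi-sJ_\psi'$. As $sJ_\psi'\to0$ by \eqref{Jprime}, condition \eqref{generic} does not depend on $n$.

It remains to show that $\Lambda$ is not a finite sum of sines, and in particular is not zero. Otherwise $\phi^\sharp-\phi^\flat$ would be a finite sum of modes, and $\tau^\alpha\rho_0^{-1}\phi^\sharp$ would belong to $L^2(q_T)$. But integrating the first assertion of Lemma \ref{l:sides} in $s$ gives
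\[
\rho_0^{-1}\phi^\sharp=\Gamma(n-\sigma)\,\tau^{-\sigma-1}\Im(z_\ell^{\sigma-1}E_0)+O(\tau^{-\sigma}e^{-c\xi})\qquad\text{on }q_T .
\]
The real and imaginary parts of $e^{-\kappa\xi}$ are linearly independent. By \eqref{E0}, it follows that $\int_\omega|\rho_0^{-1}\phi^\sharp|^2dx\ge c\tau^{-2\sigma-1}$ for small $\tau$. Since $\alpha<\sigma$, this is a contradiction.
\end{proof}

The same exponent is visible in every part of the interval $(0,\ell)$.

\begin{lemma}\label{l:inside}
Assume \eqref{generic}. Let $I\subset(0,\ell)$ be a compact interval of positive length, and choose $\tau_1<T/2$ so that $\rho=\Theta$ on $I\times(0,2\tau_1)$.
\begin{enumerate}
\item[(i)] For small $s$, there is a smooth function $B_s$, supported in $x\in I$, with $\partial_x^jB_s=O(m_s)$ for each $j$, such that
\[
\Big|\iint_{\tau<\tau_1}\psi\,e^{-iax/2\tau}B_s\Big|\ge cs^\sigma .
\]
\item[(ii)] For every $\eps>0$ and small $\delta$, both $\tau^{1/2}\psi$ and $\lambda$ have norm at least $c\delta^{\sigma+\eps}$ in $L^2(I\times(0,\delta))$.
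\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_I$ be smooth, equal to $0$ on the left of $I$ and to $1$ on its right, and let $p=p_s$. Apply Lemma \ref{l:green} to $\chi_IG_p$ and to $i\chi_IG_p$. The error is $O(s^{1+\alpha})$, and the region $\tau>\tau_1$ contributes $O(s^n)$. By \eqref{Gp}, we obtain (i) with $B_s=z\chi_I'G_p$.

Next, test \eqref{heat} against $Y=\tau^{-1/2}E\chi_I\chi_\omega G$, where
\[
G=\frac p{z_\ell}\Big(\frac{pz}{z_\ell\tau}\Big)^{n-1}\exp\Big(-\frac{pz}{z_\ell\tau}\Big).
\]
On $q_T$, $\rho_0^{-1}Y=\chi_\omega W_p(z/z_\ell)^{n-1}e^{-ip\xi/z_\ell}$ differs from $W_p$ by a negligible function. The functions $G,G_x,G_{xx}$ are $O(\tau m_s)$, and $E/\rho=O(e^{-c/\tau})$ where $\chi_\omega'\neq0$. So \eqref{conj} gives $|L^\star Y|\le C\rho\,m_s(\tau^{-1/2}1_I+\tau^{1/2})$. The boundary term at $\tau=T$ is $O(s^n)$. By \eqref{ms} and \eqref{decay}, we deduce
\[
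cs^\sigma\le\iint_{x\in I}\tau^{-1/2}m_s|u|
\]
for $u=\lambda$. By (i), the same holds for $u=\tau^{1/2}\psi$.

Take $s=\delta^{1+\eps/\sigma}$. By \eqref{decay}, the region $\tau>\delta$ contributes $O((s/\delta)^n\delta^\alpha)$, which is $o(s^\sigma)$ if $\alpha$ is close enough to $\sigma$. The Cauchy--Schwarz inequality and \eqref{ms} then give (ii).
\end{proof}

\section{Numerical approximation: rates and lower bounds}\label{s4}

\subsection{Discretization of the mixed formulation}

We use uniform rectangular meshes whose two steps lie in $[c_0h,h]$, for a fixed $c_0>0$. For $k\ge3$, let $\Psi_h$ be the tensor product of the $C^1$ piecewise polynomials of degree $k$ in $x$ and in $\tau$, with zero values on $\Sigma_T$ and at $\tau=0$. The last condition makes $\|\cP w\|$ finite, so that $\Psi_h\subset\Psi$. For $k=3$, this is the Bogner--Fox--Schmit element used in \cite{MS}. The discrete problem is \eqref{mixed} restricted to $\Psi_h\times M_h$, with exact integration, and the discrete control is $v_h=\rho_0^{-1}\psi_h$.

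Put $\delta_h=h^{k/(2k+1)}$. Let $M_h^N$ be the space of continuous piecewise bilinear functions, on a mesh of the same type with size $Nh$, which vanish on $\Sigma_T$ and for $\tau\le N\delta_h$.

Let $I_h=I_xI_\tau$, where $I_x$ and $I_\tau$ match values and first derivatives at the nodes, and $k-3$ moments on each step. Put
\[
\eps_h(\tau)=(h/\tau)^{k-1}+(h/\tau^2)^k .
\]

\begin{lemma}\label{l:interp}
Let $\delta$ be small, $\sqrt h\le\delta$ and $\vartheta\ge0$. Let $w$ be smooth for $\tau>0$, odd and $2$-periodic in $x$. Put $f=\cP w$, $w^\delta=\chi(\tau/\delta)w$ and $e=w^\delta-I_hw^\delta$. Then
\[
\|\tau^\vartheta e\|+\|\tau^\vartheta\cP e\|\le C\big\|\tau^\vartheta\eps_h(\tau^{-1/2}|w|+|f|)1_{\tau>\delta/2}\big\|+C\!\!\sum_{1\le j+j'\le2k+2}\!\!h^{j+j'}\|\tau^\vartheta\partial_x^j\partial_\tau^{j'}f\|.
\]
\end{lemma}

\begin{proof}
We work in strips of height $\asymp\tau^2$ made of whole time steps, and sum at the end. Write $[u]=|u|+\tau|u_x|+\tau^2|u_{xx}|+\tau^2|u_\tau|$, so that $|e|+|\cP e|\le C\tau^{-1/2}[e]$. We have
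\[
1-I_h=(1-I_x)+(1-I_\tau)-(1-I_x)(1-I_\tau).
\]
The one-dimensional interpolation estimates therefore give
\[
\|[e]\|\le C\sum h^{j+j'}\big\|[\partial_x^j\partial_\tau^{j'}w^\delta]\big\|,
\]
where the sum is over $j,j'\le k+1$ such that $j\ge k-1$ or $j'\ge k$. Differentiate $L^\star(\rho_0w)=\rho f$ one derivative at a time, and apply \eqref{loc} each time. With norms over a larger strip on the right, we get
\[
\tau^{j+2j'}\big\|[\partial_x^j\partial_\tau^{j'}w^\delta]\big\|\le C\|w\|+C\tau^{1/2}\sum_{b\le j,\ b'\le j'}\tau^{b+2b'}\|\partial_x^b\partial_\tau^{b'}f\|.
\]
It remains to note that $(h/\tau)^j(h/\tau^2)^{j'}\le C\eps_h$ for the pairs in the sum, and that $h/\tau$ and $h/\tau^2$ are bounded.
\end{proof}

\begin{theorem}\label{th:upper}
Let $g=g_*$ and $0<\gamma<\gamma_k$. For small $h$, the following hold.
\begin{enumerate}
\item[(i)] Fix $r>0$ and a large enough $N$, and take $M_h=M_h^N$. The discrete inf-sup constant is bounded below uniformly in $h$. If $\gamma\le1$ and $y_0\in H_0^1(\Omega)$, then
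\[
\|\psi-\psi_h\|_\Psi+\|\lambda-\lambda_h\|\le Ch^\gamma\|y_0\|_{H_0^1}.
\]
In particular, $\|\rho_0(v-v_h)\|_q$ obeys the same bound.
\item[(ii)] Take $M_h=\{0\}$ and let $r$ be the function $h^{-2\gamma}\tau^{2\gamma(2k+1)/k}$. If $\gamma\le(k-1)/2$ and $y_0\in L^2(\Omega)$, then
\[
\|\rho_0(v-v_h)\|_q\le Ch^\gamma\|y_0\|_{L^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha=\gamma(2k+1)/k<\sigma$, so that $\delta_h^\alpha=h^\gamma$. We normalize the relevant norm of $y_0$ to $1$.

\emph{Approximation of $\psi$.} Let $w_h=I_h\psi^{\delta_h}$. Since $\eps_h(\delta_h)\le2\delta_h$, we have $\tau^{\vartheta+\alpha-1}\eps_h\le C(\delta_h^{\vartheta+\alpha}+h^{k-1})$ on $[\delta_h/2,T]$. Lemma \ref{l:interp} with $f=0$, together with \eqref{cut} and \eqref{decay}, gives
\begin{equation}\label{app1}
\|\psi-w_h\|_q\le C(\delta_h^\alpha+h^{k-1}),\qquad\|\tau^\vartheta\cP w_h\|\le C(\delta_h^{\vartheta+\alpha}+h^{k-1}).
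\end{equation}

\emph{Approximation of $\lambda$.} Let $y_0\in H^1_0(\Omega)$. Then $y\in H^{2,1}(Q_T)$, and \eqref{loc} and \eqref{decay} give $\|\tau^{2-\alpha}\nabla_{x,\tau}\lambda\|\le C$. The Scott--Zhang interpolant $\mu_h\in M_h^N$ of $\chi(\tau/2N\delta_h)\lambda$ thus satisfies
\begin{equation}\label{app2}
\|\lambda-\mu_h\|\le C_N\Big(\delta_h^\alpha+h\sup_{\delta_h\le\tau\le T}\tau^{\alpha-2}\Big)\le C_N(\delta_h^\alpha+h).
\end{equation}

\emph{Proof of (i).} Let $\mu\in M_h^N$ with $\|\mu\|=1$, extended evenly across $\tau=T$. Let $f$ be its mollification at scale $\sqrt Nh$. Since $\|\nabla\mu\|\le C/(Nh)$,
\[
\|f-\mu\|+h^{j+j'}\|\partial_x^j\partial_\tau^{j'}f\|\le CN^{-1/2}\qquad(j+j'\ge1).
\]
By Theorem \ref{th:wp} and \eqref{A}, there is $w$ with $\cP w=f$ and $\|w\|_\Psi+\|\tau^{1/2}w\|\le C$. It is smooth for $\tau>0$. Take $\delta=N\delta_h/2$. By \eqref{cut}, $\|w^\delta\|_\Psi\le C$, and $\cP w^\delta=f$ on the support of $\mu$. Since $\tau^{-1}\eps_h\le CN^{-2}$ for $\tau>\delta/2$, Lemma \ref{l:interp} gives $\|w^\delta-I_hw^\delta\|_\Psi\le CN^{-1/2}$. For large $N$, we conclude that
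\[
(\cP I_hw^\delta,\mu)\ge\tfrac12,\qquad\|I_hw^\delta\|_\Psi\le C .
\]
This is the discrete inf-sup condition. The method is then quasi-optimal \cite{BF}, and the estimate follows from \eqref{app1} with $\vartheta=0$ and \eqref{app2}.

\emph{Proof of (ii).} Put $|w|_r^2=\|w\|_q^2+\|r^{1/2}\cP w\|^2$, which is a norm by \eqref{obs}. For all $w\in\Psi_h$,
\[
(\psi-\psi_h,w)_q+(r\cP(\psi-\psi_h),\cP w)=(\lambda,\cP w).
\]
Taking $w=w_h-\psi_h$, we get $|\psi-\psi_h|_r\le2|\psi-w_h|_r+\|r^{-1/2}\lambda\|$. Here $r^{1/2}=(\tau/\delta_h)^\alpha$. By \eqref{app1} with $\vartheta=\alpha$ and \eqref{decay}, the right-hand side is at most $C(h^\gamma+h^{k-1-\gamma})\le Ch^\gamma$.
\end{proof}

\subsection{Optimality of the order}

The next bounds hold for every element of the trial space. They are therefore independent of $r$ and of $M_h$.

\begin{theorem}\label{th:lower}
Let $g=g_*$, assume \eqref{generic} and let $\eps>0$. There is $c>0$ such that, for small $h$:
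\begin{enumerate}
\item[(i)] $\|\psi-w\|_\Psi\ge ch^{\gamma_k}$ for every $w\in\Psi_h$;
\item[(ii)] $\|\rho_0v-w\|_q\ge ch^{\sigma/2+\eps}$ for every $w\in L^2(q_T)$ which is a polynomial of degree at most $k$ in $\tau$ on each time step.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use Lemma \ref{l:inside}(i) with $s=\delta_h$ and $n\ge2k+2$. Put $d=\|\psi-w\|_\Psi$. By \eqref{A} and \eqref{ms},
\begin{equation}\label{low1}
cs^\sigma\le Cd+\Big|\iint_{\tau<\tau_1}w\,e^{-iax/2\tau}B_s\Big| .
\end{equation}
On $I\times(0,2\tau_1)$, with $D=\tau\partial_x$, we have
\[
f:=\tau^{1/2}\cP w=\tau^2w_\tau+\mathcal Aw,\qquad\mathcal A=xD-D^2-\tfrac{a^2}4+2\tau .
\]
Within a time step, apply $\tau^2\partial_\tau-2j\tau$ successively for $j=1,\dots,k$, and substitute $\tau^2w_\tau=f-\mathcal Aw$ each time. In the sense of distributions in $x$, we obtain
\[
0=\tau^{2k+2}\partial_\tau^{k+1}w=\big((-\mathcal A)^{k+1}+\tau\mathcal B\big)w+\sum_{j=0}^k\mathcal B_j\,\tau^{2j}\partial_\tau^jf,
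\]
where $\mathcal B$ and the $\mathcal B_j$ are polynomials in $x,\tau,D$. Up to terms of order $\tau$, the transpose of $\mathcal A$ acts on $e^{-iax/2\tau}B(x)$ as multiplication by $iax/2$, which does not vanish on $I$. Testing against $e^{-iax/2\tau}(-iax/2)^{-k-1}B_s$ therefore gives
\[
\Big|\int_Iw\,e^{-iax/2\tau}B_s\,dx\Big|\le Cm_s\Big(\tau\|w\|_{L^2(I)}+\sum_{j=0}^k\tau^{2j}\|\partial_\tau^jf\|_{L^2(I)}\Big).
\]
We integrate in $\tau$. By \eqref{ms}, \eqref{A} and \eqref{decay}, the first term contributes at most $Cs(s^\alpha+d)$. On each step, $f$ is a polynomial in $\tau$ of degree at most $k+2$, so each $\partial_\tau$ costs a factor $Ch^{-1}$. Since $h\le s^2$ and $\|\cP w\|\le d$, the sum contributes at most
\[
Ch^{-k}\|m_s(\tau+s)^{2k+1/2}\|_{L^2(0,T)}\,d\le Ch^{-k}s^{2k+1}d=Cd .
\]
Hence \eqref{low1} yields $d\ge cs^\sigma=ch^{\gamma_k}$.

(ii) Let $P_h$ be the orthogonal projection of $L^2(q_T)$ onto the space in question. We may assume $\eps<\sigma/2$, and we take $s=h^{1/2+\eps/\sigma}\ge h$ and $p=p_s$. By Proposition \ref{p:Lambda} and \eqref{Fb},
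\[
cs^\sigma\le C\|\psi-P_h\psi\|_q+|(P_h\psi,W_p)_q| .
\]
For fixed $x\in\omega$, $W_p$ is a multiple of $\tau^{-n-1}e^{-A/\tau}$, where $A=p+(x^2-\ell^2)/4-iax/2$ satisfies $|A|\ge a\ell/4$. It thus has an explicit primitive in $\tau$ bounded by $C\tau^2|W_p|$. On the whole step containing $\tau$, this primitive is at most
\[
V(x,\tau)=Cs\,(1+\tau/s)^{1-n}e^{-\ell(x-\ell)/(2\tau+2s)} .
\]
We integrate by parts on each step and use the inverse inequalities for polynomials. Since $\varpi_s$ varies by a bounded factor on a step,
\[
|(P_h\psi,W_p)_q|\le\frac Ch\iint_{q_T}V|P_h\psi|\le\frac{Cs^2}h\|\varpi_s\psi\|_q\le Ch^{2\eps/\sigma}s^\alpha .
\]
This is $o(s^\sigma)$ for $\alpha$ close to $\sigma$. Therefore $\|\psi-P_h\psi\|_q\ge cs^\sigma=ch^{\sigma/2+\eps}$.
\end{proof}

When $\gamma_k\le1$, as for the parameters of \cite{MS}, Theorem \ref{th:upper}(i) is thus sharp up to the endpoint. Since $\gamma_k\to\sigma/2$ as $k\to\infty$, parts (ii) of the two theorems show that $\sigma/2$ is exactly the supremum, over all degrees, of the orders attainable for the control under \eqref{generic}.

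\subsection{The other profiles}\label{s43}

In this subsection $\rho,\rho_0,\psi$ and $\Psi$ keep their meaning for $g_*$. For another profile $g$, we write $\rho_g$ for the weight \eqref{weights} and $\cP_g$ for the corresponding operator. The error of $w\in\Psi_h$ in the norm of that formulation is
\[
d_g(w)=\big(\|\rho_0v-w\|_q^2+\|\cP_gw\|^2\big)^{1/2}.
\]

\begin{theorem}\label{th:rigid}
Assume \eqref{generic}, let $\eps>0$, and let $g$ be a profile which does not coincide with $g_*$ on $(0,\ell)$.
\begin{enumerate}
\item[(i)] If $g>g_*$ at some point of $(0,\ell)$, then the optimal state satisfies $\rho_gy\notin L^2(Q_T)$.
\item[(ii)] Otherwise, $d_g(w)\ge c|\log h|^{-\sigma-\eps}$ for small $h$ and every $w\in\Psi_h$.
\item[(iii)] Let $g=0$, $y_0\in H_0^1(\Omega)$, and let $r>0$ be fixed. Let $M_h$ consist of the continuous piecewise bilinear functions on the mesh of $\Psi_h$, as in \cite{MS}. For small $h$, every discrete solution satisfies
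\[
\|\rho_0(v-v_h)\|_q\ge c|\log h|^{-2\sigma-\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) There are $\eta>0$ and an interval $I$ on which $g\ge g_*+\eta$. By Lemma \ref{l:inside}(ii), $\|\rho_gy\|\ge ce^{\eta/\delta}\delta^{\sigma+\eps}$ for all small $\delta$. Let $\delta\to0$.

(ii) Choose $\eta>0$ and an interval $I'\subset(0,\ell)$ on which $g\le g_*-\eta$, and on which $g$ is either identically zero or bounded below by a positive constant. On $I'$ and for small $\tau$, we have $\rho_g=e^{(K+g)/\tau}$ and
\[
f:=\tau^{1/2}\cP_gw=-(K+g+g'^2)\,w+\tau\big(\tfrac32w-g''w-2g'w_x\big)+\tau^2(w_\tau-w_{xx}).
\]
On a cell in this region, write $w=\sum w_j(x)\tau^j$ and $f=\sum f_j(x)\tau^j$. The $L^2(dx)$ norm of each $f_j$ is at most $Ch^{-k-3}$ times the norm of $f$ on the cell. Since $K+g+g'^2\ge K$, comparing powers of $\tau$ expresses $w_j$ through $f_j$ and at most two derivatives of $w_{j-1}$ and $w_{j-2}$. The $w_j$ are polynomials, so each derivative costs a factor $Ch^{-1}$. Hence there is $M=M(k)$ such that, for a compact interval $I$ interior to $I'$ and small $\delta$,
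\[
\|w\|_{L^2(I\times(0,\delta))}\le Ch^{-M}d_g(w).
\]

Put $\widetilde w=\rho_gw/\rho$ and $\delta=\eta/(M|\log h|)$. On $I\times(0,\delta)$ we have $\rho_g/\rho\le Ch^M$, so the norm of $\widetilde w$ there is at most $Cd_g(w)$. On the other hand, $\rho_g\le C\rho$ on $(0,\ell')$, with $\rho_g=\rho$ on $\omega$. Using \eqref{loc} for the commutator with $\chi_\omega$, we find that $\chi_\omega(\psi-\widetilde w)$ belongs to $\Psi$ and has norm at most $Cd_g(w)$. Now \eqref{A} and Lemma \ref{l:inside}(ii) give
\[
c\delta^{\sigma+\eps}\le\|\tau^{1/2}\psi\|_{L^2(I\times(0,\delta))}\le Cd_g(w).
\]

(iii) Let $\lambda^0=e^{K/\tau}y$. Since $e^{K/\tau}\le\rho$, the proof of \eqref{app2} with $\alpha=1$ provides $\mu_h\in M_h$ with $\|\lambda^0-\mu_h\|\le C\delta_h$. Test the continuous problem with $e^{K/\tau}\psi_h/\rho\in\Psi$, and the discrete one with $\psi_h$. Subtracting, and using the discrete constraint, we get
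\[
r\|\cP_0\psi_h\|^2=(\rho_0v-\psi_h,\psi_h)_q-(\lambda^0-\mu_h,\cP_0\psi_h).
\]
We may assume that $\|\rho_0v-\psi_h\|_q\le1$. Then $d_0(\psi_h)^2\le C\|\rho_0(v-v_h)\|_q+C\delta_h^2$, and (ii) concludes the proof.
\end{proof}

\section{Concluding remarks and perspectives}\label{s5}

The weights of \eqref{mixed} must meet two opposite requirements. They have to be large enough for $\rho_0^{-1}\ph$ to be approximated by piecewise polynomials, and small enough for $\rho y$ to be square integrable. On $(0,\ell)$, and under \eqref{generic}, $\ph$ and $y$ have the reciprocal exponential sizes $\Theta$ and $\Theta^{-1}$ in an $L^2$ sense. This leaves a single profile. Using it changes only the coefficients of $\cP$, which are $O(\tau^{-1/2})$.

Theorem \ref{th:rigid}(iii) shows that the algebraic rate fitted in \cite{MS} cannot be turned into an error estimate valid for all smooth data. We have not determined whether the datum $\sin(\pi x)$ used there satisfies \eqref{generic}. The reported values are compatible with slow convergence: for $r=10^{-2}$, the residual $\|\cP_0\psi_h\|$ only falls from $29.76$ to $15.42$ while $h$ is divided by $16$.

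Several questions are left open. They include the endpoint $\gamma=\gamma_k$, and the exact order of the control error alone for a fixed degree. We have not proved stability for $N=1$, nor rigidity on the shorter uncontrolled interval. Graded meshes, variable coefficients, the case $K=0$ and higher dimensions are also outside the scope of our proofs.

\end{document}
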